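# Shooting under Crossfire: An Index Theorem and the Complexity of the One-against-Many Battle

Claude

*Autonomous unpublished manuscript*

## Abstract

A single Red faces a force of Blue targets, each of which fires at him for as long as it survives. Under such crossfire the generalised bandit theory of Nash (1980) no longer applies. When the Blues have known, fixed characteristics and kills are observed, maximising Red's chance of destroying them all is the one-against-many problem of Friedman (1977) and Kikuta (1983). We prove an index theorem for this problem and settle its complexity, in both discrete and continuous time. It is NP-hard but has a fully polynomial approximation scheme. The scheme extends to the probability of securing any prescribed return. For Red's expected return we give a quasi-polynomial scheme when target values lie within a polynomial ratio. If instead the Blues absorb differing numbers of hits, even very crude approximation of the best chance of victory is NP-hard. A numerical study shows how simple priority rules fail.

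## 1 Introduction

Index theory reduces a choice among competing projects to separate calculations for each. Gittins and Jones (1974) achieved this for projects which are inert while unattended, and Nash (1980) allowed the rewards of such projects to interact multiplicatively. Glazebrook and Washburn (2004) review applications to shooting. Glazebrook, Mitchell, Gaver and Jacobs (2004), whose paper is our starting point, used Nash's theorem to obtain optimal policies for a Red shooter who may himself be killed. See also Glazebrook et al. (2007).

In those models the danger in an engagement depends only on the Blue being engaged. Red can avoid a dangerous Blue by leaving it alone and, as the authors observe, his chance of destroying the whole force does not depend on his policy. Suppose, however, that Red is an air defence battery within range of several aircraft. An aircraft which he ignores can still attack him. Each kill now changes the risk attached to all later engagements, and the order of fire matters.

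This difficulty arises even with the simplest targets. Friedman (1977) posed the problem for exponential kill times and proposed a procedure based on a necessary condition for optimality. Kikuta (1983) showed that several orders may satisfy that condition and that the procedure can select the wrong one. He also gave a sufficient condition. Lin (2013) returned to the problem while studying duels between heterogeneous forces, and Lin and MacKay (2014) solved its deterministic Lanchester counterpart. We know of no earlier efficient algorithm or complexity classification for the stochastic problem.

We give both, for Blues with known and fixed characteristics. Each Blue has an index which is a linear function of the threat posed by the others. In an optimal order, *any two Blues, however far apart, are ranked by their indices at the threat prevailing when the more lethal of the two is engaged*. It follows that only $O(N^4)$ of the $2^N$ subsets of $N$ Blues need be considered. This leads to an algorithm which achieves at least $1-\varepsilon$ times the optimal probability of success, however small that probability is, in time polynomial in the length of the data and in $1/\varepsilon$. Exact optimisation is NP-hard.

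Taking logarithms turns Friedman's problem into single machine scheduling with job-dependent concave costs. General methods for such problems (Cheung et al. (2017), Antoniadis et al. (2017)) bound the relative error in the logarithm, which does not bound the relative error in the probability. For related nonlinear costs, Bansal et al. (2017) study precedence between non-adjacent jobs. Gamzu and Segev (2019) give an approximation scheme for the kindred airplane refuelling problem, whose NP-completeness is reported in arXiv:2612.10978.

We borrow several ideas. Splitting a schedule about its largest job is due to Lawler (1977, 1982), who treated total tardiness. Our use of a conservation law is in the spirit of Bertsimas and Niño-Mora (1996). The thinning of dynamic programmes follows Sahni (1976), and our first hardness proof uses V-shaped orders, as does that of Kubiak (1993) for completion time variance.

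Section 2 contains the model and the index theorem. In Model 1 (Section 3) Red must destroy every Blue. In Model 2 (Section 4) he seeks a return and may leave Blues alive. In Model 3 (Section 5) the Blues absorb several hits. Section 6 is numerical, and Section 7 discusses extensions and limitations.

## 2 A General Model

Red faces the set $\mathcal B=\{1,\dots,N\}$ of Blues. He has unlimited ammunition, knows all parameters and sees which Blues are alive.

(i) In *discrete time*, an engagement with Blue $j$ kills it with probability $r_j>0$. In the same engagement Red is killed by Blue $j$ with probability $\theta_j<1$, by each other live Blue $k$ with probability $c_k\in(0,1)$, and by a stand-off shooter with probability $1-\beta<1$. These events are independent. We put
$$\lambda_j=r_j(1-\theta_j),\quad \mu_j=r_j+\theta_j(1-r_j),\quad w_j=\frac{c_j}{1-c_j},\quad t_0=\frac1\beta-1,\quad \kappa=1.$$

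(ii) In *continuous time*, Red kills his target $j$ at rate $\lambda_j>0$. He is killed by $j$ at rate $\theta_j$, by each other live Blue $k$ at rate $w_k>0$, and by a stand-off shooter at rate $t_0$. We put $\mu_j=\lambda_j+\theta_j$ and $\kappa=0$. *Friedman's model* has $\theta_j=w_j$ and $t_0=0$.

(iii) We call $w_j$ the *threat* of Blue $j$ and label the Blues so that $w_1\le\dots\le w_N$. Threats combine by the commutative and associative operation
$$x\oplus y=x+y+\kappa xy,$$
which is affine and strictly increasing in each argument. We write $w(S)$ for the combined threat of a set $S$, with $w(\emptyset)=0$.

(iv) Suppose Red persists with Blue $j$ while $t_0$ and the threats of the other live Blues combine to $t$. He then kills $j$ and survives with probability
$$\psi_j(t)=\frac{\lambda_j}{\mu_j+t}.$$
In discrete time this follows by summing a geometric series, since he survives the others' fire in one engagement with probability $1/(1+t)$.

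Each criterion below defines a finite Markov decision problem which terminates under every policy, so a deterministic stationary policy is optimal (Puterman (1994)). Such a policy follows a *plan* $P$, that is, a sequence of distinct Blues, each engaged until it is killed. An *order* is a plan containing every Blue. Put
$$W(P,t)=\prod_{j\in P}\psi_j\big(t\oplus w(\text{members of $P$ after }j)\big).$$
Blues omitted from $P$ fire throughout. Red therefore completes $P$ with probability
$$W(P)=W\big(P,t_0\oplus w(\mathcal B\setminus P)\big)=\prod_{j\in P}\psi_j(t_j),$$
where $t_j$ combines $t_0$ with the threats of all Blues which outlive $j$.

Define the *index* of Blue $j$ by
$$G_j(t)=w_j(\mu_j+t),$$
and write $u_j=G_j(t_j)$. Since $W(P)=\prod_{j\in P}\lambda_jw_j/u_j$, the best arrangements of a given set of Blues are those which minimise $\sum\ln u_j$.

**Lemma 1** *The sum $\sum_{j\in P}u_j$ is the same for all arrangements of the members of $P$.*

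**Proof** Let $i$ and $j$ be neighbours, and let $t$ be the threat remaining after both are killed. In either arrangement they contribute $w_i(\mu_i+t)+w_j(\mu_j+t)+w_iw_j(1+\kappa t)$. Interchanging them affects no other term. □

Call a plan *regular* if, for all of its members $i<j$,
$$i\text{ precedes }j\iff G_i(t_j)\ge G_j(t_j).\tag{1}$$

**Theorem 2** *For every set of Blues, some arrangement of that set which maximises $W$ is regular.*

**Proof** Take an optimal arrangement $P$. Blues with equal pairs $(w,\mu)$ can be interchanged without changing $W$, so we may suppose that they appear in increasing order of label.

Fix members $i<j$, and let $B$ be the block between them, possibly empty. Form $P'$ by interchanging $i$ and $j$. Form $P''$ by moving $i$ to the position immediately on the other side of $j$. For $k\in B$, let $y_k$ be the threat which outlives $k$, excluding $i$ and $j$. The two cases are as follows.

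| $P$ | $P'$ | $P''$ | $t_k$ in $P$ | $t_k$ in $P'$ | $t_k$ in $P''$ |
|---|---|---|---|---|---|
| $iBj$ | $jBi$ | $Bji$ | $y_k\oplus w_j$ | $y_k\oplus w_i$ | $y_k\oplus w_i\oplus w_j$ |
| $jBi$ | $iBj$ | $ijB$ | $y_k\oplus w_i$ | $y_k\oplus w_j$ | $y_k$ |

We have $0<w_i\le w_j\le w_i\oplus w_j$, and $x\mapsto y_k\oplus x$ is affine. In each case, therefore, a single $\alpha\in[0,1]$ satisfies
$$t_k(P)=\alpha t_k(P')+(1-\alpha)t_k(P'')\quad\text{for all }k\in B.$$

Put $u=u(P)$ and $v=\alpha u(P')+(1-\alpha)u(P'')$. Then $v_k=u_k$ for all $k\ne i,j$, and Lemma 1 gives $v_i+v_j=u_i+u_j$. Concavity of the logarithm and optimality of $P$ give $\sum\ln v_k\ge\sum\ln u_k$. Hence
$$0\le v_iv_j-u_iu_j=(v_i-u_i)(u_j-v_i).\tag{2}$$

In the first case $i$ faces the threat $t_j=t_j(P)$ in both $P'$ and $P''$. Thus $v_i=G_i(t_j)<u_i$, and (2) yields $G_i(t_j)\ge u_j=G_j(t_j)$.

In the second case $i$ faces $t'=t_i\oplus w(B)\oplus w_j$ in both. Thus $v_i=G_i(t')>u_i$. Since $t_j=t_i\oplus w(B)\oplus w_i\le t'$, inequality (2) yields
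$$G_j(t_j)\ge G_i(t')\ge G_i(t_j).$$
Equality throughout would force $w_i=w_j$ and then $\mu_i=\mu_j$, in which case $i$ would precede $j$. Hence $G_i(t_j)<G_j(t_j)$, and (1) holds. □

**Comments**

(a) The quantity $G_j$ is the one suggested by interchanging neighbours, the argument behind Friedman's condition. The force of Theorem 2 is that it compares Blues at any distance. The threat at which the most lethal member of a plan is engaged determines which members come before it.

(b) If $G_i>G_j$ over the whole range of possible threats, then $i$ precedes $j$. Difficulty arises only when index lines cross.

We now show that regular plans are built from few sets. Let
$$E_j(t)=\{i<j:\ G_i(t)\ge G_j(t)\}.$$
For $i<j$ the difference $G_j-G_i$ is nondecreasing, so $E_j(t)$ shrinks as $t$ grows. The collection $\mathcal E_j=\{E_j(t):t\ge0\}$ therefore has at most $j$ members. Add a fictitious label $N+1$ with $\mathcal E_{N+1}=\{\emptyset,\mathcal B\}$. A *cell* is a set of the form
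$$\{i\in E'\setminus E:\ i<\min(a,b)\},\qquad E\in\mathcal E_a,\ E'\in\mathcal E_b.$$
There are $O(N^4)$ cells, among them $\emptyset$ and $\mathcal B$.

A *split* of a cell $C$ is a triple $(C',j,C'')$ with $j\in C$ such that, for some $E\in\mathcal E_j$,
$$C'=C\cap E,\qquad C''=\{i\in C:i<j\}\setminus E,$$
and both $C'$ and $C''$ are cells. All cells and splits can be listed in polynomial time.

The plans *generated on* $C$ are defined recursively. They are the empty plan and the concatenations $(P',j,P'')$, where $(C',j,C'')$ is a split of $C$ and $P',P''$ are generated on $C',C''$ respectively.

**Lemma 3** *Every regular plan is generated on $\mathcal B$.*

**Proof** Consider the segment of the plan lying strictly between an earlier member $a$ and a later member $b$, and suppose all its labels are below $\min(a,b)$. The two ends of the plan count as fictitious members. Define the cell
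$$C(a,b)=\{i<\min(a,b):\ i\notin E_a(t_a),\ i\in E_b(t_b)\},$$
omitting the condition for a fictitious end. By (1), this cell contains the segment. We show by induction on length that the segment is generated on it.

The empty segment is immediate. Otherwise let $j$ be its largest label, so that $t_b\le t_j\le t_a$ for real ends. Take $i<j$.

- If $i\in E_j(t_j)$ and $b$ is real, then $G_i(t_b)\ge G_j(t_b)\ge G_b(t_b)$, so $i\in E_b(t_b)$.
- If $i\notin E_j(t_j)$ and $a$ is real, then $G_i(t_a)<G_j(t_a)<G_a(t_a)$, so $i\notin E_a(t_a)$.

Hence $(C(a,j),j,C(j,b))$ is the split of $C(a,b)$ given by $E_j(t_j)$. The inductive hypothesis applies on each side of $j$. Taking both ends fictitious gives the result. □

## 3 Model 1 – Red must destroy every Blue

Red's goal here is to attain $W^*$, the largest value of $W$ over all orders. Put $F(\emptyset,t)=1$ and, for a nonempty cell $C$ with largest label $j$,
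$$F(C,t)=\max_{(C',j,C'')}F\big(C',\,t\oplus w(C'')\oplus w_j\big)\;\psi_j\big(t\oplus w(C'')\big)\;F(C'',t).\tag{3}$$
The maximum is over the splits of $C$ at $j$, of which there are at most $N$. It is zero if there are none.

A generated plan which omits no member of $C$ must split $C$ at its largest label. Thus $F(C,t)$ is the best value of $W(\cdot,t)$ among such plans. Theorem 2 and Lemma 3 give the following.

**Theorem 4** *We have $W^*=F(\mathcal B,t_0)$, and the maximising splits in (3) yield an optimal order. In continuous time with integer threats, only the arguments $t_0,t_0+1,\dots,t_0+\sum w_j$ occur. Once the splits are listed, $O(N^5\sum w_j)$ arithmetic operations then suffice.*

The dependence on the size of the threats cannot be removed unless P = NP.

**Theorem 5** *Finding an optimal order is NP-hard in Friedman's model. It is also NP-hard in discrete time with $\theta_j=c_j$ and $\beta=1$.*

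**Proof** Let $b_1,\dots,b_n$ be nonnegative integers with sum $b\ge1$. It is NP-complete to decide whether there are signs $s_l=\pm1$ with $\sum s_l=\sum s_lb_l=0$. To see this, append to an instance of Partition (Garey and Johnson (1979)) as many zeros as it has entries. Put
$$m=2n,\quad a=100m^2b,\quad a_l=a+b_l,\quad A=\sum a_l,\quad K=3nA^2.$$
Since $a>b$, the question is whether $\sum s_la_l=0$ for some signs.

Set $\delta_{2l-1}=Ka_l$ and $\delta_{2l}=(K-1)a_l$. We construct $N=2m$ Blues in $m$ pairs. The two members of pair $k$ receive the positive integers
$$v=3KA(m+1-k)\pm\delta_k,$$
both of which exceed those of pair $k+1$. Let
$$\Gamma=\Big(N+\sum v_j\Big)^4,\quad L=2\Gamma+1,\quad w_j=L+v_j,\quad \Theta=\sum w_j,\quad X=4\Theta^6,$$
$$\mu_j=\frac X{w_j}+\frac{w_j-\Theta}2 .$$
Then $w_j<\mu_j\le X$, so $\lambda_j=\mu_j-w_j$ defines an instance of Friedman's model of polynomial length.

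*Step 1: a quadratic objective.* Put $M_j=t_j+(w_j-\Theta)/2$, so that $u_j=X+w_jM_j$. The intervals with midpoints $M_j$ and lengths $w_j$ tile $[-\Theta/2,\Theta/2]$. Integrating $x$ and $x^2$ over them shows that $\sum w_jM_j=0$ and that $\sum w_jM_j^2$ does not depend on the order.

Now $|\ln(1+x)-x+x^2/2|\le|x|^3$ for $|x|\le1/2$, and $\sum|w_jM_j|\le\Theta^2/2$. Hence
$$\Big|\sum\ln u_j-N\ln X+\frac{\Phi}{2X^2}\Big|\le\frac1{32X^2},\qquad\text{where }\Phi=\sum w_j^2M_j^2 .$$
As $4\Phi$ is an integer, an order which fails to maximise $\Phi$ has $\sum\ln u_j$ larger, by at least $1/(16X^2)$, than any order which does. Every optimal order thus maximises $\Phi$.

*Step 2: the pairs are nested.* Regard $4\Phi$ as a polynomial in $L$. Its coefficients are integers whose absolute values sum to at most $\Gamma$. Since $L>2\Gamma$, two orders are ranked by the highest coefficient in which they differ. Write
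$$\Phi=L\sum w_jM_j^2+\sum w_jv_jM_j^2.$$
The first term is common to all orders. The second is cubic in $L$, with leading coefficient $\sum v_jp_j^2$, where $p_j$ is the position of $j$ measured from the centre of the order. By the rearrangement inequality, an optimal order places the members of pair $k$ in the $k$th positions from its two ends.

*Step 3: a problem of signs.* In such an order, let the later member of pair $k$ have threat $q_k+x_k$. Here $q_k$ is the mean threat of the pair and $x_k=\pm\delta_k$. Put
$$D_k=\sum_{l\le k}x_l,\qquad Z_k=\frac{q_k}2+\sum_{l>k}q_l.$$
The later and earlier members have $M=\mp Z_k+(D_{k-1}+D_k)/2$ respectively. Apart from terms independent of the signs, they contribute
$$(q_k^2+\delta_k^2)(D_k^2+D_{k-1}^2)-4q_kZ_k(D_k^2-D_{k-1}^2)$$
to $\Phi$. The leading terms of $q_k$ and $Z_k$ are $L$ and $(m-k+\frac12)L$. On summing over $k$, the coefficient of $L^2$ is $-\Psi$, where
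$$\Psi=2\sum_{k<m}D_k^2+D_m^2 .$$
The signs of an optimal order therefore minimise $\Psi$.

*Step 4: recovering the partition.* Let $z_k=\sum_{l\le k}\operatorname{sign}x_l$. Since $\sum|\delta_k-Ka|\le2Kb+na$, we have $|D_k/(Ka)-z_k|\le1/(40m^2)$. Thus $\Psi/(Ka)^2$ lies within $3/20$ of the integer $2\sum_{k<m}z_k^2+z_m^2$.

As $z_k$ is odd for odd $k$, this integer is least exactly when every $z_{2l}$ vanishes. A minimiser of $\Psi$ therefore has $x_{2l-1}=Ks_la_l$ and $x_{2l}=-(K-1)s_la_l$ for some signs $s_l$. For any such signs put $S_l=\sum_{i\le l}s_ia_i$. Then $D_{2l}=S_l$ and $D_{2l-1}=S_{l-1}+Ks_la_l$, which gives
$$\Psi=2(K^2-K)\sum a_l^2+2KS_n^2+\Delta,\qquad 0\le\Delta\le4nA^2<2K .$$
An optimal order thus minimises $|S_n|$, and so decides the given instance.

*Step 5: discrete time.* Let $\zeta=1/(20N\Theta^2X^2)$ and use the parameters $\zeta w_j$ and $\zeta\mu_j$. They arise from
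$$\theta_j=c_j=\frac{\zeta w_j}{1+\zeta w_j},\qquad 1-r_j=(1-\zeta\mu_j)(1+\zeta w_j)\in(0,1).$$
In any order the threat outliving $j$ now lies between $\zeta t_j$ and $\zeta t_j+\zeta^2\Theta^2$. Apart from a constant, $\sum\ln u_j$ increases by between $0$ and $N\zeta\Theta^2<1/(16X^2)$. By Step 1, optimal orders still maximise $\Phi$. □

## 4 Model 2 – Red seeks a return from his kills

Blue $j$ now has a value $R_j\ge0$, which Red secures by killing it and surviving that engagement. Write $R(P)$ for the total value of a plan. Given $v\le R(\mathcal B)$, the largest probability with which any policy secures at least $v$ is
$$W^*(v)=\max\{W(P):R(P)\ge v\}.$$
Red must decide which Blues to attack for their value, which to suppress and which to endure. Model 1 is the case $R_j\equiv1$, $v=N$. We take all data to be rational, with total binary length $\ell$.

**Theorem 6** *For $\varepsilon\in(0,1)$, a plan with $R(P)\ge v$ and $W(P)\ge(1-\varepsilon)W^*(v)$ can be found in time polynomial in $\ell$ and $1/\varepsilon$.*

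**Proof** The function $W(P,t)$ is nonincreasing in $t$, and for $\alpha,\alpha'\ge1$,
$$(\alpha x)\oplus(\alpha'y)\le\alpha\alpha'(x\oplus y),\qquad W(P,\alpha t)\ge\alpha^{-|P|}W(P,t).\tag{4}$$
Let $\gamma=1+\varepsilon/(3N^3)$. Let $\langle x\rangle$ be the least integer power of $\gamma$ which is at least $x$, with $\langle0\rangle=0$. For a plan $P$ on a cell $C$, write $e(P)=w(P)$ for the threat engaged and $o(P)=w(C\setminus P)$ for the threat omitted.

For each cell $C$ and rounded threat $t$ we build a list $\mathcal L(C,t)$. The candidates are the empty plan and all $(P',j,P'')$ such that $(C',j,C'')$ is a split of $C$ and
$$P''\in\mathcal L(C'',t),\qquad P'\in\mathcal L\big(C',\langle t\oplus e(P'')\oplus w_j\rangle\big).$$
For each value of the triple $(\langle e(P)\rangle,\langle o(P)\rangle,\langle W(P,t)\rangle)$ we keep one candidate of greatest return.

We claim that if $Q$ is generated on $C$ and has $m$ members, then every list $\mathcal L(C,t)$ contains a plan $P$ with
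$$R(P)\ge R(Q),\quad e(P)\le\gamma^me(Q),\quad o(P)\le\gamma^mo(Q),\quad W(P,t)\ge\gamma^{-m^3}W(Q,t).\tag{5}$$

The empty plan is the only one with $e=0$, so it is always kept. This settles $m=0$.

Otherwise let $Q=(Q',j,Q'')$, with parts of sizes $m'$ and $m''$. By induction choose $P''\in\mathcal L(C'',t)$ for $Q''$. Then choose $P'\in\mathcal L(C',\hat t)$ for $Q'$, where
$$\hat t=\langle t\oplus e(P'')\oplus w_j\rangle\le\gamma^{m''+1}\big(t\oplus e(Q'')\oplus w_j\big).$$
The candidate $(P',j,P'')$ has return at least $R(Q)$. Its engaged threat is $e(P')\oplus w_j\oplus e(P'')$, and its omitted threat is $o(P')\oplus o(P'')\oplus w(\{i\in C:i>j\})$. By (4), each is at most $\gamma^{m-1}$ times that of $Q$.

The candidate's value of $W(\cdot,t)$ is at least
$$W(P',\hat t)\,\psi_j(t\oplus e(P''))\,W(P'',t)\ \ge\ \gamma^{-d}\,W(Q,t),$$
where $d=(m')^3+m'(m''+1)+m''+(m'')^3\le m^3-1$. Passing to the retained candidate loses no return and at most a factor $\gamma$ in each other quantity. This proves (5).

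The algorithm builds $\mathcal L(\mathcal B,t)$ for $t=\langle t_0\rangle$ and for every power of $\gamma$ between $\langle w_1\rangle$ and $\langle t_0\oplus w(\mathcal B)\rangle$. Among the listed plans with $R(P)\ge v$ it returns one with largest $W(P)$.

By Theorem 2 and Lemma 3, some optimal plan $Q$ is generated on $\mathcal B$. Apply (5) with $t=\langle t_0\oplus o(Q)\rangle$. Then $t_0\oplus o(P)\le\gamma^Nt$, and (4) gives
$$W(P)\ge\gamma^{-N^2}W(P,t)\ge\gamma^{-N^2-N^3}W(Q,t)\ge\gamma^{-N^2-N^3-N}W(Q)\ge(1-\varepsilon)W^*(v).$$

Along any branch of the recursion, each Blue's threat is added at most once and there are at most $N$ roundings. Every positive threat or probability encountered therefore has a logarithm whose absolute value is bounded by a polynomial in $\ell$. The number of lists, their sizes and the lengths of all numbers are consequently polynomial in $\ell$ and $1/\varepsilon$. □

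We turn to Red's expected return. Under an order $(j_1,\dots,j_N)$ this is
$$V=\sum_kR_{j_k}S_k,\qquad S_k=\prod_{l\le k}\psi_{j_l}(t_{j_l}).$$
Write $V^*$ for its maximum. Theorem 2 does not cover this criterion, and our guarantee is weaker. For fixed $\varepsilon$ the running time below is quasi-polynomial when $\rho$ is polynomial in $N$. This includes the expected number of kills.

**Theorem 7** *Suppose all $R_j\ge1$, and let $\rho=\max R_j$, $\varepsilon\in(0,\frac14)$ and $L=\lceil\ln(N\rho/\varepsilon)\rceil$. An order with $V\ge(1-4\varepsilon)V^*$ can be found in time $(\ell/\varepsilon)^{O(L^2/\varepsilon)}$.*

**Proof** Take an optimal order and call $f_j=-\ln\psi_j(t_j)$ the *cost* of Blue $j$. Since $V^*\ge S_1$, the positions with $S_k<e^{-L}S_1$ contribute at most $\varepsilon V^*$. Call their Blues the *residue*. The other Blues, apart from the first, have total cost at most $L$.

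Put $\delta=\varepsilon/L$. Let the first Blue form a *single* group. Scan the rest, up to the residue, starting a new group whenever the cost of the current one would exceed $\delta$. Each further group is either a single Blue of cost above $\delta$, or *light*, with total cost at most $\delta$. Any two consecutive such groups cost more than $\delta$, so there are $K\le2L/\delta+2$ groups.

In a light group replace $f_j$ by the upper bound
$$e^{f_j}-1=\frac{\mu_j-\lambda_j+t_j}{\lambda_j},$$
which is at most $(1+\delta)f_j$. Interchanging neighbours shows that the sum of these bounds is least when the group is arranged by decreasing $w_j\lambda_j$, as in Smith (1956).

Now consider any assignment of the Blues to a sequence of groups, designated single or light, followed by a residue. Arrange the light groups as just described. Let $F_g$ be the cost of group $g$ if it is single, and the sum of the upper bounds if it is light. The resulting order has
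$$V\ge\hat V=\sum_gR(g)\exp\Big(-\sum_{g'\le g}F_{g'}\Big).$$
The assignment obtained from the optimal order, which we call the *target*, has $\hat V\ge(1-\varepsilon)e^{-\delta-\delta L}V^*\ge(1-3\varepsilon)V^*$.

To approximate the target, enumerate $K$ and the identities and positions of the singles. Insert the other Blues by increasing $w_j\lambda_j$, each at the front of a light group or of the residue. For each of these sets record
$$w(g),\quad R(g),\quad A_g=\sum\frac{\mu_j-\lambda_j}{\lambda_j},\quad M_g=\sum\frac1{\lambda_j},\quad Y_g=\sum\frac{y_j}{\lambda_j},$$
where $y_j$ is the threat of the members after $j$. If $t$ is the threat outliving a light group, then $F_g=A_g+tM_g+(1+\kappa t)Y_g$.

Let $\gamma=1+\eta$ with $\eta=\varepsilon/(10LN^3)$. After each insertion keep one partial assignment for each vector of records rounded to powers of $\gamma$. Insertions act on the records by affine maps with nonnegative coefficients. By induction, some final assignment has every record within a factor $\gamma^N$ of the target's.

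For that assignment, (4) shows that each outliving threat is at most $\gamma^{N^2}$ times the target's. The total of the light $F_g$ rises by at most $2L(\gamma^{2N^2}-1)\le8LN^2\eta$, and the total for the singles by at most $N^3\eta$. Returns fall by a factor of at most $\gamma^N$. Hence $\hat V$ falls by a factor of at most $e^{\varepsilon}$.

There are $(\ell/\varepsilon)^{O(K)}$ retained assignments. We evaluate $V$ for each and return the best. □

## 5 Model 3 – Blues absorb several hits

We now introduce the simplest form of accumulating damage. In Friedman's model, let Red score observed hits on his target $j$ at rate $\lambda_j$. Blue $j$ fires at rate $w_j$ until its $k_j$th hit destroys it. Red must destroy every Blue. The $k_j$ are written in unary, as they would be if the damage states were listed.

A stationary policy is now a sequence of hits. Postponing the earlier hits on a Blue until just before its last one cannot raise the threat under which they are scored, and affects no other hit. Red may therefore destroy the Blues one at a time, and he maximises
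$$W=\prod_j\psi_j(t_j)^{k_j}.$$

**Theorem 8** *(a) If the $k_j$ are equal, the optimal orders are those of Model 1, and there is a fully polynomial approximation scheme.*

*(b) For general $k_j$ and any fixed positive integer $c$, no polynomial time algorithm always finds an order with $W\ge\exp(-N^c)W^*$, unless P = NP.*

**Proof** Part (a) follows from the formula for $W$, on using Theorem 6 with accuracy $\varepsilon/k_1$.

For (b), we use the following form of 3-Partition, which is NP-complete with unary data (Garey and Johnson (1979)). Given positive integers $s_1,\dots,s_{3m}$ with sum $mB$, can they be divided into $m$ sets of sum $B$?

Put $\Theta=mB+m-1$, $X=12\Theta^4$ and $d_l=l(B+1)-\frac12$. Create

- for each $s_j$, a Blue with $w=k=s_j$ and $\mu=X+s_j/2$;
- for $1\le l<m$, a *separator* with $w=1$, $k=2$ and $\mu=2X+d_l+\frac12$.

Write $M_j=t_j+w_j/2$. We use the identity $(2X+d+M)^2=4(X+M)(X+d)+(M-d)^2$. Apart from a constant,
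$$-\ln W=\sum_{\text{all }j}w_j\ln\Big(1+\frac{M_j}X\Big)+\sum_{\text{separators }l}\ln\Big(1+\frac{(M_l-d_l)^2}{4(X+M_l)(X+d_l)}\Big).$$
As in Theorem 5, $\sum w_jM_j$ and $\sum w_jM_j^2$ do not depend on the order. Since $0\le\ln(1+x)-x+x^2/2\le x^3/3$ for $x\ge0$, the first sum varies between orders by at most $\Theta^4/(3X^3)=1/(36X^2)$.

Each $M_l-d_l$ is an integer. The second sum is therefore zero if $M_l=d_l$ for all $l$, and at least $1/(17X^2)$ otherwise. An order of the first kind exists exactly when the required division exists. It then exceeds every order of the second kind in $\ln W$ by more than $1/(34X^2)$.

Multiply every $k_j$ by $34X^2N^c$. The instance still has polynomial length, and the gap now exceeds $N^c$. An order with the stated guarantee would reveal the division whenever there is one. □

## 6 Numerical Study

We compare two natural rules with the optimum in Friedman's model.

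(I) *Product Rule.* Red engages the Blues by decreasing $\lambda_jw_j$, as the deterministic Lanchester model suggests.

(II) *Current Threat Rule.* Red engages a Blue with largest $w_j(\lambda_j+\Theta)$, where $\Theta$ is the total threat still alive. This is the Blue preferred in every interchange of the next two targets.

Take one heavy Blue with $(\lambda,w)=(1,2)$ and $n$ light Blues with $(\lambda,w)=(x-1,1)$. If $k$ light Blues outlive the heavy one, then $W$ is proportional to
$$g(k)=\frac{(x+k)(x+k+1)}{k+3}.$$
For $x>3$ this is convex, so the optimum has $k=0$ or $k=n$. In every case in Table 1, Rule (I) chooses $k=0$ and Rule (II) chooses $k=n$.

| Scenario | Rule | $n=10$ | $n=100$ | $n=1000$ |
|---|---|---|---|---|
| $x=7$ | (I) | 0.793 | 0.166 | 0.018 |
| $x=7$ | (II) | 1 | 1 | 1 |
| $x=n+3$ | (I) | 1 | 1 | 1 |
| $x=n+3$ | (II) | 0.700 | 0.113 | 0.012 |

Table 1: Red's probability of victory as a fraction of the optimum, calculated from $g$.

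Each rule can achieve a vanishing fraction of the optimum with only two types of Blue. Moreover, $g(0)>g(1)$ in the first scenario and $g(n)>g(n-1)$ in the second. No interchange of neighbours improves either poor order, so the loss from the local optima identified by Kikuta (1983) is unbounded.

## 7 Extensions and comments

(a) Some forms of gradual damage fall within our results. In Friedman's model, suppose each Blue passes through observed damage states one at a time, its rate of fire falling strictly at each step. Treat each step as a separate Blue whose threat is the fall in that rate. Suppose the index of each step exceeds that of the next for all $t\ge0$. No split can then place a later step before an earlier one, so Theorems 4 and 6 apply to the destruction of the whole force.

(b) We have not treated uncertain Blue types, imperfect observation of kills or limited ammunition. We also leave open whether the scheme of Theorem 7 can be made polynomial.

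Finally, consider the controller of the Blue force. Without crossfire, the probability that a proposed force is wiped out is a product over its members, whatever Red does. With crossfire, the force must be assessed against Red's best order, and Table 1 shows that assuming a plausible rule for Red can greatly understate the danger. Theorem 6 supplies a number $W$ with $W\le W^*\le W/(1-\varepsilon)$, so the assessment can be made efficiently to any prescribed relative accuracy.
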